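\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\II}{\mathcal I}
\newcommand{\EE}{\mathcal E}
\newcommand{\jv}{\langle v\rangle}

\title{Super-Convergence for Korobov Functions with Two Hidden Layers,\\ and Optimal Rates in Sobolev Norms at Every Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU networks of width $N$ are known to approximate the Korobov class $X^{2,\infty}([0,1]^d)$ at the super-convergence rates $N^{-4}$ in $L_p$ and $N^{-2}$ in $H^1$, up to logarithms, once their depth exceeds a threshold depending on $d$. We prove that two hidden layers suffice in every dimension, even in $L_\infty$ and $W^{1,\infty}$, and that one hidden layer gives exactly half of these exponents. More generally, for mixed smoothness $r\ge2$ and every fixed depth $L$, the optimal exponent is $\min\{2L,2r\}$ in $L_p$ and $\min\{L,2r-2\}$ in $W^{1,p}$. The least depth for super-convergence is therefore $r$ for function values and $2r-2$ for gradients.
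\end{abstract}

\section{Introduction}

Networks with the rectified linear unit (ReLU), of sufficiently large width $N$ and depth $L$, approximate the unit ball of the Sobolev space $W^{k,\infty}([0,1]^d)$ with error $O((NL)^{-2k/d})$; see \cite{LSYZ,Siegel,Yang}, and \cite{Nagler} for a logarithmic refinement. The exponent is twice what the number $NL$ of neurons would suggest, an effect called \emph{super-convergence}. It still deteriorates as $d$ grows. Bounds on mixed derivatives remove this dependence.

\begin{definition}[Korobov space \cite{BG}]
Let $\Omega=[0,1]^d$, let $d,r\ge2$ be integers and let $1\le q\le\infty$. The space $X^{r,q}(\Omega)$ consists of the functions that vanish on $\partial\Omega$ and satisfy
\[
\|f\|_{r,q}:=\max_{|\alpha|_\infty\le r}\|D^\alpha f\|_{L_q(\Omega)}<\infty .
\]
Let $\NN(N,L)$ be the set of ReLU networks with $L$ hidden layers of at most $N$ neurons each. For $s\in\{0,1\}$, and with $W^{0,p}=L_p$, put
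\[
E^{s,p}_{r,q}(N,L):=\sup_{f\in X^{r,q},\ \|f\|_{r,q}\le1}\ \inf_{\phi\in\NN(N,L)}\|f-\phi\|_{W^{s,p}(\Omega)} .
\]
\end{definition}

For $r=2$, the boundary condition makes $\|f\|_{2,q}$ equivalent to the customary norm $\|D^{(2,\dots,2)}f\|_{L_q}$.

Montanelli and Du \cite{MD} approximated $X^{2,\infty}$ by emulating sparse grids. Yang and Lu \cite{YL} proved super-convergence for this class. In terms of the actual width and depth, their errors are $(NL)^{-4}(\log N\log L)^{5d+3}$ in $L_p$ and $(NL)^{-2}(\log N\log L)^{3d+1}$ in $H^1$. Li and Zhang \cite{LZ} obtained the exponents $2r$ in $L_p$ and $2r-2$ in $W^{1,p}$ for $X^{r,p}$, $p<\infty$. Yang and Fan \cite{YF} treated mixed Besov spaces in $L_p$ and lowered the power $5d+3$ to $5d-5$.

All these constructions need many layers. The smallest depths in the two theorems of \cite{YL} are $35\cdot2^{d+1}+2d$ and $49\cdot2^{d+1}$. The product subnetwork of \cite{LZ} alone is allotted $14d^2$ layers or more, and \cite{YF} assumes that $L$ is sufficiently large. At small depth, the best uniform rates that we know of are, up to logarithms, $N^{-2}$ for two hidden layers \cite{BB} and $N^{-\frac25(1+\frac2d)}$ for one \cite{LMZ}. Two questions remain. How many layers does super-convergence require? And what is the rate with fewer layers? The case of one hidden layer is raised in the conclusion of \cite{YL}.

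This paper answers both questions. For $X^{2,\infty}$ and every $1\le p\le\infty$ we obtain the following errors, and every power of $N$ in the table is optimal.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
hidden layers & error in $L_p$ & error in $W^{1,p}$ & \\ \hline
$1$ & $N^{-2}(\log N)^{3d+1/2}$ & $N^{-1}(\log N)^2$ & Theorem \ref{thm:one}\\
$2$ & $N^{-4}(\log N)^{5d+1/2}$ & $N^{-2}(\log N)^3$ & Theorem \ref{thm:two}\\
$3$ & as for two layers & $N^{-2}$ & Theorem \ref{thm:all}
\end{tabular}
\end{center}
Thus both width rates of \cite{YL} hold at the least possible depth, with smaller logarithmic factors and with $W^{1,\infty}$ in place of $H^1$. For general smoothness and every fixed $L$, Theorems \ref{thm:all} and \ref{thm:lower} give
\begin{equation}\label{eq:law}
E^{s,p}_{r,q}(N,L)=N^{-\min\{(2-s)L,\ 2(r-s)\}}(\log N)^{O(1)},\qquad 1\le p\le q\le\infty,
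\end{equation}
where we assume $q\ge2$ if $L=1$. If $r\ge3$ and $(2-s)L<2(r-s)$, the order is exactly $N^{-(2-s)L}$.

The earlier networks use successive groups of layers to locate a grid cell, retrieve a coefficient, form products and repair the error near cell boundaries. With two layers these tasks must be done together, and mixed smoothness forces us to do them on grids of every aspect ratio. We reduce the problem to sums of translates of one function with coefficients $0$ and $1$. Three constructions then cover the possible aspect ratios. The central one, Proposition \ref{prop:local}, confines an approximation to prescribed cells without using an extra layer and without losing accuracy in the gradient.

Section \ref{sec:pre} collects the tools. Sections \ref{sec:one} and \ref{sec:two} treat one and two hidden layers. Section \ref{sec:all} treats all depths and proves optimality.

\section{Preliminaries}\label{sec:pre}

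\subsection{Notation for neural networks}

\textbf{1}. We write $\sigma(t)=\max\{t,0\}$. Widths may be real numbers, and $\NN(N,L)=\{0\}$ for $N<1$. Widths add under sums, depths add under composition, and $\NN(N,L)\subset\NN(N,L+1)$. The outputs of a vector-valued network are affine functions of its last hidden layer and cost no neurons.

\textbf{2}. The constants $C,c>0$ depend only on $d,r,q,L$ and on fixed auxiliary dimensions and exponents. To prove a bound of the form $AN^{-\mu}$ for all $N>0$, it is enough to use width $CN$. When the bound exceeds a fixed multiple of the norm of the target, we use the zero network.

\textbf{3}. CPL means continuous and piecewise linear. A univariate CPL function with $k$ knots lies in $\NN(k+2,1)$. For real $k\ge1$, $I_kg$ is the CPL interpolant of $g$ on $k^{-1}\Z$, and $I_kg=0$ for $0<k<1$. Hence
\begin{equation}\label{eq:interp}
\|g-I_kg\|_{W^{s,\infty}(\R)}\le Ck^{s-2}\|g\|_{C^2},\qquad k>0,\quad s=0,1 .
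\end{equation}
Gradients of compositions are always estimated through local Lipschitz constants.

\textbf{4}. We write $y=(y_1,y')$, $\jv=(1+|v|^2)^{1/2}$ and $\hat g(\xi)=\int g(y)e^{-2\pi\mathrm i\xi\cdot y}dy$. The spectrum of $g$ is the support of $\hat g$. The symbol $\nabla^0$ denotes the identity.

\subsection{Korobov spaces}

\begin{definition}
Let $K_1,\dots,K_d\ge8$ be powers of two, with $K_1$ the largest. Put
\[
B=\prod_{j=1}^d[0,K_j],\qquad T=K_2\cdots K_d,\qquad n=K_1T .
\]
A \emph{$q$-block} is a real Schwartz function $F$ with $\|F\|_{L_q(\R^d)}\le n^{1/q}$ and with spectrum in $\{\frac1{16}\le|\xi_1|\le\frac14\}\times[-\frac14,\frac14]^{d-1}$. Its normalized approximation error is
\[
e_s(F;N,L)=n^{-1/q}\inf_{\phi\in\NN(N,L)}\|\nabla^s(F-\phi)\|_{L_q(B)} .
\]
\end{definition}

Bernstein's inequality gives $e_s(F;N,L)\le C$ for every $N\ge0$.

\begin{lemma}\label{lem:blocks}
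If $\|f\|_{r,q}\le1$, then $f=\sum_{l\in\mathbb N_0^d}f_l$ in $W^{1,q}(\Omega)$, where $\|f_0\|_{C^m}\le C_m$ for every $m$. For $l\ne0$, after a permutation of the coordinates that makes $l_1$ the largest entry,
\[
f_l(x)=Cn^{-r}F_l(K_1x_1,\dots,K_dx_d),\qquad K_j=2^{l_j+3},
\]
with a $q$-block $F_l$. If $q\ge2$, then $F_l$ is also a $2$-block.
\end{lemma}

\begin{proof}
Extend $f$ in one variable at a time, by higher-order reflection and a cutoff. Each step commutes with derivatives in the other variables. The extension has support in a fixed cube and $\|D^\alpha f\|_{L_q(\R^d)}\le C$ for $|\alpha|_\infty\le r$. If $q\ge2$, the same bounds hold in $L_2$.

Let $\hat\varphi_0$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $k\ge1$ put $\hat\varphi_k(\xi)=\hat\varphi_0(2^{-k}\xi)-\hat\varphi_0(2^{1-k}\xi)$. Then $\varphi_k$ has spectrum in $2^{k-1}\le|\xi|\le2^{k+1}$, and it is the $r$th derivative of a function of $L_1$ norm $C2^{-rk}$. Hence $f_l=f*(\varphi_{l_1}\otimes\dots\otimes\varphi_{l_d})$ satisfies $\|\nabla^sf_l\|_{L_q}\le C2^{s|l|_\infty-r|l|_1}$, and likewise in $L_2$ if $q\ge2$. Rescaling finishes the proof.
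\end{proof}

From now on $K_1,T,n$ are regarded as functions of $l$. For $M\ge2$ and fixed $\epsilon>0$,
\begin{equation}\label{eq:levels}
\#\{l:n\le M\}\le C(\log M)^d,\qquad
\sum_{l:\,n>M}n^{-\epsilon}\le C\frac{(\log M)^{d-1}}{M^{\epsilon}},\qquad
\sum_{l:\,K_1=M}T^{-\epsilon}\le C .
\end{equation}

\subsection{Propositions on ridge functions and ReLU networks}

The first lemma is a discrete form of the Fourier slice theorem, in the spirit of the ridge expansions in \cite{Candes,Petrushev}. Its set of directions is adapted to the sides of a box.

\begin{lemma}\label{lem:ridge}
Let $A_1,\dots,A_D\ge1$, $A=\prod A_j$, $P=\prod[-2A_j,2A_j]$ and $V=\prod(8A_j)^{-1}\Z$. Let $G(t,z)$ be a real Schwartz function supported in $\R\times P$, with spectrum in $\{\frac1{32}\le|\xi|\le2\}\times\R^D$. For $v\in V$ and $j\in\Z$ define
\[
\hat g_v(\xi)=\frac{|\xi|^D}{8^DA}\,\hat G(\xi,\xi v),\qquad m_{v,j}=\|g_v\|_{C^2[j,j+1]} .
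\]
Then $G(t,z)=\sum_{v\in V}g_v(t+v\cdot z)$ on $\R\times P$. For integers $k\ge0$ and for $U\ge1$,
\begin{gather}
A\sum_{v,j}\jv^{2k}m_{v,j}^2\le C_k\|G\|_{H^k}^2,\qquad \sum_{v\in V}\jv^{-D-1}\le CA,\label{eq:ridge}\\
\Big\|\sum_{|v|>U}g_v(t+v\cdot z)\Big\|_{H^k(\R\times P)}\le C_kU^{-1}\|G\|_{H^{k+1}} .\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
Take the Fourier transform in $t$ and fix $\xi$ in the annulus. The resulting function of $z$ is supported in $P\subset P_\xi:=(2/|\xi|)P$. Its Fourier series on $P_\xi$ is $\sum_v\hat g_v(\xi)e^{2\pi\mathrm i\xi v\cdot z}$. Inverting the transform gives the expansion.

Apply Parseval's identity on $P_\xi$ to this series and its derivatives, and integrate in $\xi$. Since $|\xi|\asymp1$ and $|P_\xi|\asymp A$, we get $A\sum_v\jv^{2k}\|g_v\|_{L_2}^2\le C_k\|G\|_{H^k}^2$. In the same way, the square of the left side of \eqref{eq:tail} is at most $C_kA\sum_{|v|>U}\jv^{2k}\|g_v\|_{L_2}^2$, which proves \eqref{eq:tail}. Finally, $\sum_jm_{v,j}^2\le C\|g_v\|_{H^3}^2\le C\|g_v\|_{L_2}^2$, and a unit cube contains at most $CA$ points of $V$.
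\end{proof}

The interpolation error of $t^2$ is a function of a sawtooth, a fact that underlies \cite{Yarotsky}. We need a version for all smooth functions. Let $a$ be the $4$-periodic CPL function with integer knots and values $0,1,1,0$ at $0,1,2,3$. Put $\mathbf a(u)=(a(u+j))_{j\in\Z/4\Z}$.

\begin{lemma}\label{lem:residual}
Let $g$ be smooth with bounded derivatives, and let $k\ge1$. Then
\[
g(t)=I_kg(t)+k^{-2}\Phi_{g,k}(t,\mathbf a(kt)),
\]
where $\|\Phi_{g,k}\|_{C^m(\R\times[-1,1]^4)}\le C_m\|g\|_{C^{m+2}}$ for all $m$. If $g$ has period $1$, then so has $\Phi_{g,k}$ in its first argument.
\end{lemma}

\begin{proof}
Put $J(t,u)=k^2[g(t)-(1-u)g(t-u/k)-ug(t+(1-u)/k)]$. In Taylor's formula at $t$ with integral remainder, the terms of order zero and one cancel. So $\|J\|_{C^m}\le C_m\|g\|_{C^{m+2}}$ for $|u|\le1$. Also $J(t,0)=J(t,1)=0$, and $g-I_kg=k^{-2}J(t,kt-\lfloor kt\rfloor)$. Define $\Phi_{g,k}(t,w)=\sum_{j\in\Z/4\Z}w_{j+1}J(t,w_j)$. At $w=\mathbf a(kt)$, the term with $kt+j\in[0,1)$ modulo $4$ equals $J(t,kt-\lfloor kt\rfloor)$. Each other term has $w_j\in\{0,1\}$ or $w_{j+1}=0$.
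\end{proof}

For one hidden layer, rates like the following were obtained by Fourier methods in \cite{SX}.

\begin{proposition}\label{prop:smooth}
For all $D,L\ge1$ there is $m$ with the following property. For $\Phi\in C^\infty([-1,1]^D)$ and $k>0$, there is $\phi\in\NN(k,L)$ with
\[
\|\Phi-\phi\|_{W^{s,\infty}([-1,1]^D)}\le C\|\Phi\|_{C^m}k^{-(2-s)L},\qquad s=0,1 .
\]
If $\Phi$ vanishes on some of the coordinate hyperplanes $\{z_j=0\}$, then $\phi$ can be chosen to vanish on the same hyperplanes throughout $\R^D$.
\end{proposition}

\begin{proof}
We use induction on $L$, for all $D$ at once. First consider a function $g$ on $\R$ with bounded derivatives, to be approximated on $[-1,1]$. We may assume $k\ge1$. If $L=1$, use $I_kg$. If $L>1$, use $I_kg(t)+k^{-2}\tilde\Phi(t,\mathbf a(kt))$, where $\tilde\Phi\in\NN(k,L-1)$ approximates $\Phi_{g,k}$. This network has width $Ck$ and depth $L$. For some $m'$, its error is at most
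\[
C\|g\|_{C^{m'}}k^{-2}k^sk^{-(2-s)(L-1)}=C\|g\|_{C^{m'}}k^{-(2-s)L}.
\]

Now extend $\Phi$ to a periodic $C^m$ function and order its real Fourier series by the length of the frequency. This gives $\Phi=\sum_{\nu\ge1}g_\nu(u_\nu\cdot z)$ with $|u_\nu|_1=1$. If $m$ is large, then $\|g_\nu\|_{C^{m'}}\le C\nu^{-4L-2}\|\Phi\|_{C^m}$. Approximate the $\nu$th term with width $k\nu^{-2}$ and add the results.

For the last claim, let $Z_j$ be the operator that sets $z_j=0$. Let $\Delta=\prod_j(1-Z_j)$, the product being over the hyperplanes in question. Then $\Delta\Phi=\Phi$, and $\Delta\phi$ vanishes on these hyperplanes. The width and the errors grow by a factor of at most $2^D$.
\end{proof}

Apply Proposition \ref{prop:smooth} to $f_0$ and give $f_l$ the width $N_l\ge0$, where $\sum_lN_l\le N/2$. For $p\le q$ this yields
\begin{equation}\label{eq:master}
\inf_{\phi\in\NN(N,L)}\|f-\phi\|_{W^{s,p}(\Omega)}\le CN^{-(2-s)L}+C\sum_{l\ne0}n^{-r}K_1^s\,e_s(F_l;N_l,L).
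\end{equation}
When $s=1$, we have adjusted the output bias and used Poincar\'e's inequality.

The last tool is a form of the two-layer constructions in \cite{SYZ,DDFHP}.

\begin{lemma}\label{lem:cpl}
Let $m\ge1$ be an integer. Every CPL function with knots in $\Z$ is a linear combination of at most $6m$ functions $\sigma(h)$, where each $h$ is CPL with knots in $m\Z$. In particular, a CPL function on an interval with $k$ pieces of equal length lies in $\NN(C\sqrt k,2)$.
\end{lemma}

\begin{proof}
Fix an integer $0<e<m$ and numbers $c_b\ge0$, with $b$ running through one residue class modulo $3$. Let $h$ take the values $-c_be$, $c_b(m-e)$, $0$ at $bm$, $(b+1)m$, $(b+2)m$. Outside $m\Z$, the slope of $\sigma(h)$ jumps only at the points $bm+e$, and there by $c_b$. So $6(m-1)$ such functions, taken with signs, reproduce all slope jumps outside $m\Z$. The remainder $h_0$ has knots in $m\Z$ and equals $\sigma(h_0)-\sigma(-h_0)$.
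\end{proof}

\section{Approximation in Korobov Spaces with One Hidden Layer}\label{sec:one}

In this section we show that one hidden layer already attains the exponents of piecewise linear sparse grids.

\begin{theorem}\label{thm:one}
Let $2\le q\le\infty$, $1\le p\le q$ and $N\ge2$. Then
\[
E^{0,p}_{r,q}(N,1)\le CN^{-2}(\log N)^{3d+1/2},\qquad E^{1,p}_{r,q}(N,1)\le CN^{-1}(\log N)^2 .
\]
For $r\ge3$ the logarithmic factors can be omitted.
\end{theorem}

We first treat one block. The random rounding in the proof is a variant of the sampling method of Maurey and Makovoz \cite{Makovoz}.

\begin{proposition}\label{prop:shallow}
For a $2$-block $F$ and $\rho\ge1$, there are $\phi_0,\phi_1\in\NN(Cn\rho,1)$ with
\[
\|F-\phi_0\|_{L_\infty(B)}\le C\min\{T,\log(n\rho)\}^{1/2}\rho^{-2},\qquad
\|\nabla(F-\phi_1)\|_{L_\infty(B)}\le CT^{1/2}\rho^{-1}.
\]
\end{proposition}

\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Apply Lemma \ref{lem:ridge}, with the numbers $K_2,\dots,K_d$, to $G=F\prod_{j\ge2}\chi(y_j/K_j)$. Here $A=T$, $G=F$ on $B$, and $\|G\|_{H^k}\le C_k\sqrt n$. The range of $y_1+v\cdot y'$ on $B$ is covered by at most $C\jv K_1$ intervals $[j,j+1]$. Let $M_v$ be the sum of $m_{v,j}$ over these intervals. By \eqref{eq:ridge} and the Cauchy--Schwarz inequality,
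\begin{equation}\label{eq:mass}
\sum_v\jv^kM_v\le C\Big(K_1\sum_v\jv^{-d}\Big)^{1/2}\Big(\sum_{v,j}\jv^{2k+d+1}m_{v,j}^2\Big)^{1/2}\le C_knT^{-1/2}.
\end{equation}

\emph{The gradient.} Put $\tau_v=T^{-1/2}\rho^{-1}\jv^{-d-1}$. On the relevant range $g_v'$ has variation at most $M_v$, so it is within $\tau_v$ of a step function with at most $M_v/\tau_v$ jumps. By \eqref{eq:mass} there are at most $Cn\rho$ jumps in total. The directions without jumps contribute one constant vector to the gradient. Integration gives $\phi_1$, with gradient error at most $\sum_v\jv\tau_v\le CT^{1/2}\rho^{-1}$.

\emph{The values.} Let $\Lambda(t)=\sigma(1-|t|)$. On the relevant range, expand $g_v$ in the hierarchical basis:
\[
g_v(t)=\sum_{k\ge0}\sum_ic_{v,k,i}\Lambda(2^kt-i),\qquad \sum_i|c_{v,k,i}|\le C2^{-k}M_v ,
\]
where $i$ is odd if $k\ge1$. Put $\rho_v=\rho\jv^{-d-1}$ and keep all terms with $2^k\le\rho_v$. There are at most $C\sum_v\rho_v\jv K_1\le Cn\rho$ of them. For $2^k>\rho_v$ put
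\[
\tau_{v,k}=T^{-1/2}\rho^{-2}\jv^{-d-1}(\rho_v2^{-k})^{1/2}.
\]
Keep a coefficient $c$ if $|c|\ge\tau_{v,k}$. Otherwise replace it, independently of the others, by $\tau_{v,k}\operatorname{sgn}c$ with probability $|c|/\tau_{v,k}$, and by $0$ with the remaining probability. By \eqref{eq:mass}, the expected number of nonzero terms on these levels is at most
\[
C\sum_v\sum_{2^k>\rho_v}\frac{2^{-k}M_v}{\tau_{v,k}}\le CT^{1/2}\rho\sum_v\jv^{2d+2}M_v\le Cn\rho .
\]

The error $e(y)$ is a sum of independent centered terms. The hats of one level sum to at most $1$, so always $|e(y)|\le\sum\tau_{v,k}\le CT^{1/2}\rho^{-2}$. The squares of the bounds on the individual terms sum to at most $\sum\tau_{v,k}^2\le C\rho^{-4}$. Moreover, $e$ is H\"older continuous of order $1/4$, with constant at most $C\sum\tau_{v,k}(2^k\jv)^{1/4}\le CT^{1/2}\rho^{-1}$. Apply Hoeffding's inequality on a net of mesh $(n\rho)^{-4}$ in $B$. With probability at least $3/4$, we get $\sup_B|e|\le C\sqrt{\log(n\rho)}\,\rho^{-2}$. By Markov's inequality, some such outcome has at most $Cn\rho$ terms. Each term uses three neurons.
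\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Lemma \ref{lem:blocks} and Proposition \ref{prop:shallow} give, for all $N_l>0$,
\[
e_0(F_l;N_l,1)\le C\min\{T,\log(N_l+2)\}^{1/2}(n/N_l)^2,\qquad e_1(F_l;N_l,1)\le CT^{1/2}n/N_l .
\]
We insert these bounds in \eqref{eq:master} and use \eqref{eq:levels}. If $r\ge3$, take $N_l=cNn^{-1/8}$. Each term is then at most $Cn^{-1/4}N^{-(2-s)}$, and the sum converges.

Let $r=2$ and $s=0$. Take $N_l=cN(\log N)^{-d}$ for $n\le N$, and $N_l=0$ otherwise. Each retained level contributes at most $CN^{-2}(\log N)^{2d+1/2}$. The others contribute at most $CN^{-2}(\log N)^{d-1}$ in total.

Let $r=2$ and $s=1$. Take $N_l=cNT^{-1/4}/\log N$ for $K_1\le N$, and $N_l=0$ otherwise. Each retained level contributes at most $CT^{-1/4}N^{-1}\log N$. The others contribute at most $C\sum_{K_1>N}K_1^{-1}T^{-2}\le C/N$.
\end{proof}

\section{Super Convergence Rates with Two Hidden Layers}\label{sec:two}

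The aim of this section is to show that a second hidden layer doubles both exponents of Theorem \ref{thm:one}.

\begin{theorem}\label{thm:two}
Let $\|f\|_{2,\infty}\le1$ and $N\ge2$. There are $\phi_0,\phi_1\in\NN(N,2)$ such that
\[
\|f-\phi_0\|_{L_\infty(\Omega)}\le CN^{-4}(\log N)^{5d+1/2},\qquad
\|f-\phi_1\|_{W^{1,\infty}(\Omega)}\le CN^{-2}(\log N)^3,
\]
where $C$ depends only on $d$.
\end{theorem}

We begin by reducing blocks to sums with coefficients $0$ and $1$. Fix real Schwartz functions $\theta$ and $\theta_0$ with spectra in $\{\frac1{32}\le|\xi|\le\frac12\}$ and $[-\frac12,\frac12]$, such that $\hat\theta=1$ on $\{\frac1{16}\le|\xi|\le\frac14\}$ and $\hat\theta_0=1$ on $[-\frac14,\frac14]$. Put
\[
\Theta(y)=\theta(y_1)\prod_{j\ge2}\theta_0(y_j),\qquad \Theta_S(y)=\sum_{i\in S}\Theta(y-i),\qquad \lambda=(\log T)^{1/4}\ge1 .
\]
For $L\ge2$ define
\[
\varepsilon_{s,L}(N)=\begin{cases}\max\{n,T^2\}/N^2,&(s,L)=(1,2),\\ (\lambda n/N^2)^{(2-s)L/2},&\text{otherwise.}\end{cases}
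\]
We shall prove that, for all finite $S\subset\Z^d$, all $N>0$ and all $1\le q\le\infty$,
\begin{equation}\label{eq:goal}
\inf_{\phi\in\NN(N,L)}\|\Theta_S-\phi\|_{W^{s,q}(B)}\le C|S|^{1/q}\varepsilon_{s,L}(N).
\end{equation}
The factor $|S|^{1/q}$, read as $1$ when $q=\infty$, comes from the inequality
\begin{equation}\label{eq:young}
\Big\|\sum_{i\in S}w(\cdot-i)\Big\|_{L_q}\le|S|^{1/q}\sup_y\sum_{i\in\Z^d}w(y-i),\qquad w\ge0,
\end{equation}
which follows from its cases $q=1$ and $q=\infty$.

\begin{lemma}\label{lem:digits}
If \eqref{eq:goal} holds for a pair $(s,L)$, then every $q$-block satisfies
\[
e_s(F;N,L)\le C(\log n)^{2L+1}\varepsilon_{s,L}(N).
\]
For $q=\infty$ the logarithmic factor can be omitted.
\end{lemma}

\begin{proof}
Poisson summation gives $F=\sum_iF(i)\Theta(\cdot-i)$. Since $F=F*\Theta$, we have $\|(F(i))_i\|_{\ell_q}\le C_0n^{1/q}$. Expand the positive and negative parts of $F(i)/C_0$ in binary:
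\[
F=C_0\sum_{j\le\log_2n}2^j\big(\Theta_{S_j^+}-\Theta_{S_j^-}\big).
\]
The sets $S_j^\pm$ are finite, and $2^j|S_j^\pm|^{1/q}\le n^{1/q}$ for those that are nonempty. In particular, only $j\le0$ occurs if $q=\infty$. For $j\le0$, use the supremum-norm case of \eqref{eq:goal} with width $cN(1+|j|)^{-2}$. These terms contribute at most $C\sum_{j\le0}2^j(1+|j|)^{4L}\varepsilon_{s,L}(N)$ to $e_s$. For $j\ge1$, use \eqref{eq:goal} with width $cN/\log n$. Each such term contributes at most $C(\log n)^{2L}\varepsilon_{s,L}(N)$.
\end{proof}

Next we cut $\Theta$ into small pieces. Let $\eta\le1/16$ be a negative power of two that depends only on $d$; it is chosen in the proof of Proposition \ref{prop:gates}. Put
\begin{gather*}
\II=\prod_j\{0,\dots,2K_j-1\},\qquad B^*=\prod_j[-1,2K_j],\\
Q_i=i+[-3\eta,3\eta]^d,\qquad Q_i^+=i+(-\tfrac12,\tfrac12)^d .
\end{gather*}
The \emph{grid neurons} are the $O(K_1)$ functions $\sigma(y_j-t)$ with $t\in\eta\Z\cap[-1,2K_j]$. A \emph{bump} is a smooth function $\psi$ supported in $[-\eta,\eta]^d$ with $\|\psi\|_{C^m}\le1$, where $m=m(d,L)$ is sufficiently large. We write $\Psi_S=\sum_{i\in S}\psi(\cdot-i)$ and $\Psi=\Psi_{\Z^d}$.

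A smooth tensor-product partition of unity gives $\Theta=\sum_{\nu\ge1}b_\nu\psi_\nu(\cdot-u_\nu)$. Here the $\psi_\nu$ are bumps, $u_\nu\in\eta\Z^d$, and $b_\nu$ decays faster than every power of $\nu$. A translate centered at a point of $\eta\Z^d\setminus B$ vanishes on $B$. Therefore
\begin{equation}\label{eq:bumps}
\Theta_S(y)=\sum_\nu b_\nu\Psi^{(\nu)}_{S_\nu}(y-w_\nu)\quad\text{on }B,\qquad S_\nu\subset\II,\quad|S_\nu|\le|S|,
\end{equation}
where $\Psi^{(\nu)}$ is built from $\psi_\nu$ and $w_\nu\in\eta\Z^d\cap[0,1)^d$. These shifts map $B$ into $B^*$ and preserve the grid $\eta\Z^d$.

There are three cases: $T>N$; $K_1,T\le N$; and $K_1>N$. In the first case we cannot afford a neuron for each line of cells parallel to the $y_1$-axis. Each neuron must then select cells from many lines. The unbiased discretization used for this purpose borrows the randomized telescoping idea of \cite{RG}.

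\begin{proposition}\label{prop:gates}
Let $T>N$, $\lambda n\le N^2$ and $S\subset\II$. There are a partition of $S$ into at most $CN$ sets $S_b$ and a network of depth one and width $CN$, with outputs $\gamma_b$, such that
\[
\gamma_b\ge1\ \text{ on }\bigcup_{i\in S_b}Q_i,\qquad \gamma_b\le-1\ \text{ on }B^*\setminus\bigcup_{i\in S_b}Q_i^+ .
\]
\end{proposition}

\begin{proof}
Choose powers of two $1\le A_j\le2K_j$, $j\ge2$, whose product $A$ lies in $[T/N,2T/N)$. Partition $\II$ into at most $CN$ translates $\II_b$ of
\[
\II_0=\{0,\dots,2K_1-1\}\times\prod_{j\ge2}\{0,\dots,A_j-1\},
\]
and put $S_b=S\cap\II_b$. Let $\epsilon_i=1$ for $i\in S$ and $\epsilon_i=-1$ otherwise.

\emph{Step 1: smooth ridge sums with the prescribed signs.} We describe this step for $\II_0$; the other boxes are treated by translation. Let $\vartheta(t)=\cos(2\pi t)\frac{\sin\pi t}{\pi t}w(t)$, where $w$ is a real Schwartz function with $w(0)=1$ and spectrum in $[-\frac14,\frac14]$. Then $\vartheta(j)=\delta_{0j}$ on $\Z$, and $\vartheta$ has spectrum in $\frac14\le|\xi|\le\frac74$. Let $\chi$ be smooth, equal to $1$ on $[-\frac14,\frac14]^{d-1}$ and supported in $(-\frac12,\frac12)^{d-1}$. For $c\in\R^{\II_0}$ apply Lemma \ref{lem:ridge} to
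\[
G_c(y)=\sum_ic_i\vartheta(y_1-i_1)\chi(y'-i'),\qquad\|G_c\|_{H^k}\le C_k\|c\|_{\ell_2}.
\]
For $i\in\II_0$ define three seminorms of $c$:
\begin{gather*}
\EE_1(c)_i=\sup_{Q_i}|G_c-c_i|,\qquad
\EE_2(c)_i=\sup_{y\in Q_i}\Big|\sum_{|v|>U}g_v(y_1+v\cdot y')\Big|,\\
\EE_3(c)_i=\Big(\sum_{|v|\le U}\ \sum_{j:\,|j-i_1-v\cdot i'|\le dU+2}m_{v,j}^2\Big)^{1/2}.
\end{gather*}
Since $\sum_j\sup_{|t|\le3\eta}|\vartheta(t+j)-\delta_{0j}|\le C\eta$, Young's inequality gives $\|\EE_1(c)\|_{\ell_2}\le C\eta\|c\|_{\ell_2}$. Sobolev's embedding on the cubes $Q_i^+$ and \eqref{eq:tail} give $\|\EE_2(c)\|_{\ell_2}\le CU^{-1}\|c\|_{\ell_2}$. Each pair $(v,j)$ occurs in $\EE_3(c)_i$ for at most $C_UA$ indices $i$, so \eqref{eq:ridge} gives $\|\EE_3(c)\|_{\ell_2}\le C_U\|c\|_{\ell_2}$.

Fix $\eta$, $U$ and then $\delta>0$, all depending only on $d$, so that $\EE=\EE_1+\EE_2+\delta\EE_3$ satisfies $\|\EE(c)\|_{\ell_2}\le\frac12\|c\|_{\ell_2}$. As $|\EE(c)_i-\EE(\tilde c)_i|\le\EE(c-\tilde c)_i$, the map $c\mapsto(\epsilon_i(1+\EE(c)_i))_i$ is a contraction. Its fixed point satisfies
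\begin{equation}\label{eq:margin}
\epsilon_i\sum_{|v|\le U}g_v(y_1+v\cdot y')\ge1+\delta\EE_3(c)_i,\qquad y\in Q_i .
\end{equation}

\emph{Step 2: one set of neurons for all boxes.} Let $\kappa$ be a positive multiple of $8$. For each of the at most $CA$ directions with $|v|\le U$, draw an independent integer $J_v\ge1$ with $\mathbb P(J_v=j)=2\cdot3^{-j}$. Use the same $J_v$ for every box, and replace $g_v$ by
\[
\tilde g_v=I_\kappa g_v+\tfrac12\,3^{J_v}\big(I_{2^{J_v}\kappa}g_v-I_{2^{J_v-1}\kappa}g_v\big).
\]
Then $\mathbb E\tilde g_v=g_v$. On $[j,j+1]$ we have $|\tilde g_v-g_v|\le C\kappa^{-2}m_{v,j}$ and $|\tilde g_v'-g_v'|\le C2^{J_v}m_{v,j}$.

Since $\mathbb E2^{J_v}=4$, the event $\sum_v2^{J_v}\le CA$ has probability at least $1/2$. On this event, the error made in \eqref{eq:margin} has Lipschitz constant at most $CA\EE_3(c)_i$ on $Q_i$. So it is enough to bound this error by $\frac\delta2\EE_3(c)_i$ on a net of $CA^d$ points in each cell. By Hoeffding's inequality, the bound fails at a given point with probability at most $2\exp(-\kappa^4/C)$. There are at most $Cn^{d+1}$ points in all, and $n\le T^2$. Hence, for some $\kappa\le C\lambda$, there is an outcome in the event for which the discretized sum $\tilde\gamma_b$ of each box satisfies $\epsilon_i\tilde\gamma_b\ge1$ on $Q_i$ for all $i\in\II_b$.

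Translation from $\II_0$ to $\II_b$ changes $y_1+v\cdot y'$ by an element of $\frac18\Z$. Thus all boxes use the same knots $(2^{J_v}\kappa)^{-1}\Z$ in direction $v$. On $B^*$ the range of $y_1+v\cdot y'$ has length at most $CK_1$. The number of neurons is therefore at most $C\kappa AK_1\le C\lambda n/N\le CN$.

\emph{Step 3: the rest of $B^*$.} The set $\bigcup_{i\in\II_b}Q_i$ is a Cartesian product, so the $\ell_1$ distance to it is an affine combination of grid neurons. There are at most $CN$ of these, since $K_1<N$. This distance is positive on the compact set $\{\tilde\gamma_b\ge-\frac12\}\cap(B^*\setminus\bigcup_{i\in S_b}Q_i^+)$. Subtracting a large multiple of it from $2\tilde\gamma_b$ gives $\gamma_b$.
\end{proof}

The next proposition multiplies the resolutions of two groups of layers while confining the result to chosen cells. Let $\zeta$ be the trapezoid that equals $1$ on $[-2\eta,2\eta]$ and vanishes outside $(-3\eta,3\eta)$.

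\begin{definition}
A \emph{selector} for $S\subset\II$ is a continuous map $Y=(Y_0,\dots,Y_d)$ on $B^*$, with $0\le Y_j\le1$ for $j\ge1$, that has two properties. On each $Q_i$ with $i\in S$, we have $Y_0=1$ and $Y_j=\zeta(y_j-i_j)$ for $j\ge1$. At every other point, some component of $Y$ vanishes.
\end{definition}

\begin{proposition}\label{prop:local}
Let $\psi$ be a bump, $\ell\in\{1,2\}$, $L>\ell$ and $\rho,k\ge1$. There is a vector-valued network $H$ of depth $\ell$ and width $C(\rho K_1)^{1/\ell}$ with the following properties.
\begin{enumerate}
\item[(i)] One output $h$ of $H$ satisfies $|\Psi-h|\le C\rho^{-2}$ on $B^*$.
\item[(ii)] For every $S\subset\II$ and every selector $Y$ for $S$, there is $\Gamma\in\NN(Ck,L-\ell)$ such that $\Gamma(H,Y)$ vanishes on $B^*\setminus\bigcup_{i\in S}Q_i$ and
\[
\|\Psi_S-\Gamma(H,Y)\|_{W^{s,\infty}(B^*)}\le C(\rho k^{L-\ell})^{s-2},\qquad s=0,1 .
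\]
\item[(iii)] If $\ell=\rho=1$, then $H$ uses only grid neurons.
\end{enumerate}
\end{proposition}

\begin{proof}
A bump is a difference of two nonnegative smooth functions with bounded $C^m$ norms and supports in $[-2\eta,2\eta]^d$. We treat these separately, and so assume that $\psi$ is such a function. Put $\kappa=k^{L-\ell}$.

\emph{Step 1: the first $\ell$ layers.} Order the Fourier series of $\Psi$ by the length of the frequency:
\[
\Psi(y)=\sum_{\nu\ge1}g_\nu(\omega_\nu\cdot y),\qquad g_\nu(t)=a_\nu\cos(2\pi t+t_\nu).
\]
Here $\omega_\nu\in\Z^d$, $\omega_1=0$, $|\omega_\nu|\le C\nu$ and $|a_\nu|\le C\nu^{-M}$, with $M$ as large as we wish by the choice of $m$. Put $\rho_\nu=\rho\nu^{-5}$ and $h(y)=\sum_\nu(I_{\rho_\nu}g_\nu)(\omega_\nu\cdot y)$, which is a finite sum. By \eqref{eq:interp},
\begin{equation}\label{eq:h}
|\Psi-h|\le\delta:=C_1\rho^{-2},\qquad|\nabla(\Psi-h)|\le C\rho^{-1}.
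\end{equation}
Let $z=(z_j(y_j))_j$ be CPL and $1$-periodic, with knots in $\eta\Z$, and with $z=y-i$ on $Q_i$. The outputs of $H$ are $h$, $z$, and the vectors $\mathbf a(\rho_\nu\omega_\nu\cdot y)$ with $\rho_\nu\ge1$. The univariate functions that belong to the index $\nu$ have at most $C\rho K_1\nu^{-4}$ pieces of equal length on the relevant range. Summing over $\nu$ gives the width bound, with Lemma \ref{lem:cpl} if $\ell=2$. If $\rho=1$, only the constant term $\nu=1$ is present. This proves (i) and (iii).

\emph{Step 2: the residual.} Write $\Pi(Y)=Y_0\cdots Y_d$. On $Q_i$ with $i\in S$, we have $Y=\mathbf1$ wherever $\Psi\ne0$. Also $\omega_\nu\cdot y\equiv\omega_\nu\cdot z$ modulo $1$ there. Lemma \ref{lem:residual} gives
\begin{equation}\label{eq:split}
\Psi_S=\Pi(Y)\Psi=\Pi(Y)h+\sum_\nu\rho_\nu^{-2}\,\Pi(Y)\,\Phi_\nu\big(z,\mathbf a(\rho_\nu\omega_\nu\cdot y)\big)\quad\text{on }Q_i .
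\end{equation}
If $\rho_\nu\ge1$, then $\Phi_\nu(z,w)=\Phi_{g_\nu,\rho_\nu}(\omega_\nu\cdot z,w)$. If $\rho_\nu<1$, then $\Phi_\nu=\rho_\nu^2g_\nu(\omega_\nu\cdot z)$ and the argument $w$ is omitted. In both cases $\|\Phi_\nu\|_{C^{m'}}\le C\nu^{m'-M}$, where $m'$ is the order required by Proposition \ref{prop:smooth} at depth $L-\ell$.

By that proposition, approximate $\Pi(Y)\Phi_\nu(z,w)$ with width $k\nu^{-2}$ and depth $L-\ell$, by a network that vanishes whenever some $Y_j=0$. Its inputs have Lipschitz constant at most $C\rho$ on $Q_i$. For large $M$, the total error in $W^{s,\infty}(Q_i)$ is at most
\[
C\sum_\nu\rho^{-2}\nu^{10}\,\nu^{m'-M}\,\rho^s\,\nu^{4L}\kappa^{s-2}\le C(\rho\kappa)^{s-2}.
\]

\emph{Step 3: the term $\Pi(Y)h$.} This term is not small. However, a true multiplication is needed only where $|h|\le\delta$. Let $P\in\NN(k,L-\ell)$ approximate $(u,Y)\mapsto u\Pi(Y)$ on $[-1,1]^{d+2}$ as in Proposition \ref{prop:smooth}, and vanish whenever some $Y_j=0$. Put $\gamma(u)=u-P(u,\mathbf1)$ for all real $u$. Now set
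\[
u=h/\delta,\qquad b=\Big(\sup_{B^*}|u|\Big)\Big[1-Y_0+\Big(1+\sup_{B^*}|Y_0|\Big)\sum_{j\ge1}(1-Y_j)\Big],
\]
and define
\[
\tilde P=P(u,Y)+\gamma\big(1+\sigma(u-1-b)\big)-\gamma(1).
\]
A first-layer neuron of $\gamma$, composed with $t\mapsto1+\sigma(t)$, is a CPL function of $t$ with at most two knots. Hence $\tilde P$ is a network in $(h,Y)$ of width $Ck$ and of depth only $L-\ell$.

If some $Y_j=0$, then $b\ge u$ and $\tilde P=0$. Now consider $Q_i$ with $i\in S$. There $b\ge0$, and $u\ge-1$ because $\Psi\ge0$.

Where $u>1$, \eqref{eq:h} gives $\Psi>0$, so $Y=\mathbf1$ and $b=0$. Then $\tilde P=u-\gamma(1)$, and the error of $\delta\tilde P$ is a constant of size at most $C\delta\kappa^{-2}$.

Where $|u|\le1$, we have $\tilde P=P(u,Y)$ and $\Psi\le2\delta$. A nonnegative function on $\R^d$ with bounded second derivatives satisfies $|\nabla\Psi|^2\le C\Psi$, by Taylor's formula in the direction $-\nabla\Psi$. With \eqref{eq:h}, this gives $|\nabla h|\le C\rho^{-1}$, and so $|\nabla u|\le C\rho$. Therefore
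\[
|\nabla^s(\Pi(Y)h-\delta\tilde P)|\le C\delta\rho^s\kappa^{s-2}\le C(\rho\kappa)^{s-2}
\]
almost everywhere on this set. Adding $\delta\tilde P$ to the networks of Step 2 and using \eqref{eq:split} proves (ii).
\end{proof}

In the third case the first layer is too narrow to hold the grid neurons. Here we use the fact that the spectrum of $\theta$ avoids the origin.

\begin{proposition}\label{prop:long}
Let $0<N<K_1$ and let $S\subset\Z^d$ be finite. There is $\phi\in\NN(CN,2)$ with
\[
\|\Theta_S-\phi\|_{W^{s,q}(B)}\le C|S|^{1/q}(n/N^2)^{2-s},\qquad s=0,1 .
\]
\end{proposition}

\begin{proof}
Decompose as in \eqref{eq:bumps}, but only in the variables $y'$, and give the $\nu$th piece the width parameter $N\nu^{-2}<K_1$. It then suffices to approximate
\[
\sum_{i\in S}\theta(y_1-i_1)\prod_{j\ge2}\psi_j(y_j-i_j)\qquad\text{on }[0,K_1]\times\R^{d-1}.
\]
Here $0\le i_j\le K_j$ for $j\ge2$, and each $\psi_j$ is supported in $[-\eta,\eta]$ with $\|\psi_j\|_{C^2}\le1$. We may assume $R:=N^2/n\ge1$. Replace $\psi_j$ by $\tilde\psi_j=I_{\lceil R\rceil/\eta}\psi_j$. By \eqref{eq:young}, this costs an error of $C|S|^{1/q}R^{s-2}$. All the functions $\tilde\psi_j(y_j-i_j)$ together need at most $CTR\le CN$ first-layer neurons.

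Apply Lemma \ref{lem:ridge}, with $D=d$ and all $A_j=1$, to $\theta(t)z_1\cdots z_d$ times a smooth cutoff in $z$. The formula for $\hat g_v$ shows that $m_{v,j}$ decays faster than every power of $|v|+|j|$. Cut each $g_v$ by a partition of unity at unit scale and enumerate the pieces. This gives
\[
\theta(t)z_1\cdots z_d=\sum_{\nu\ge1}\gamma_\nu(t+v_\nu\cdot z),\qquad t\in\R,\quad z\in[-1,1]^d,
\]
where $|v_\nu|\le C\nu$, $\|\gamma_\nu\|_{C^2}\le C\nu^{-10}$, and $\gamma_\nu$ is supported in an interval of length $2$ inside $[-C\nu,C\nu]$. The left side is unchanged by the operator $\Delta=\prod_{j=1}^d(1-Z_j)$ from the proof of Proposition \ref{prop:smooth}. Put
\[
\Gamma_\nu(t,z)=\Delta\big[(I_{R\nu^{-3}}\gamma_\nu)(t+v_\nu\cdot z)\big]\in\NN(CR\nu^{-3},1).
\]
For $z\in[-1,1]^d$, both $\Gamma_\nu$ and $\Delta[\gamma_\nu(t+v_\nu\cdot z)]$ vanish if some $z_j=0$ or if $|t|\ge C_2\nu$, where $C_2$ is a fixed positive integer. Define
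\[
\phi(y)=\sum_\nu\sum_{i\in S}\Gamma_\nu\big(y_1-i_1,\,1,\,\tilde\psi_2(y_2-i_2),\dots,\tilde\psi_d(y_d-i_d)\big).
\]
By \eqref{eq:interp}, the error of the term $(\nu,i)$ has $W^{s,\infty}$ norm at most $C\nu^{-3}R^{s-2}$. It is supported where $|y_1-i_1|\le C_2\nu$ and $|y'-i'|_\infty\le\eta$. By \eqref{eq:young}, the total error is at most $C|S|^{1/q}R^{s-2}\sum_\nu\nu^{-2}$.

It remains to realize $\phi$ with width $CN$. Put $w=\lceil K_1/N\rceil$, $w_\nu=C_2\nu w$ and $i_1^*=w\lfloor i_1/w\rfloor$. Group the terms according to $\nu$, $i'$ and the residue of $i_1$ modulo $8w_\nu$. For one group, choose CPL functions $t(y_1)$ and $c(y_1)\in[0,1]$, with knots in $w\Z$, as follows. For each $i$ in the group, let $t=y_1-i_1$ on $|y_1-i_1^*|\le3w_\nu$, and let $c=1$ on $|y_1-i_1^*|\le2w_\nu$. Let $c=0$ outside the intervals of radius $3w_\nu$, which are disjoint.

Wherever $0<c<1$, we have $|t|\ge C_2\nu$. The sum of the group is therefore exactly
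\[
\Gamma_\nu\big(t(y_1),\,c(y_1),\,\tilde\psi_2(y_2-i_2),\dots,\tilde\psi_d(y_d-i_d)\big).
\]
On $[0,K_1]$, all the functions $t$ and $c$ share $CN$ first-layer neurons. The second layer has at most $C\sum_\nu Tw_\nu R\nu^{-3}\le CTwR\le CN$ neurons.
\end{proof}

\begin{proposition}\label{prop:two}
Estimate \eqref{eq:goal} holds for $L=2$ and $s=0,1$.
\end{proposition}

\begin{proof}
If $K_1>N$, use Proposition \ref{prop:long}. Let $K_1\le N$. Place the grid neurons in the first layer once, and use \eqref{eq:bumps}. For the $\nu$th term put $N'=N\nu^{-2}$, and write $\Psi_S$ for $\Psi^{(\nu)}_{S_\nu}$. We shall approximate it with at most $CN'$ further neurons per layer. The error will be supported in $\bigcup_{i\in S}Q_i^+$, and its $W^{s,\infty}$ norm will be at most $C\varepsilon_{s,2}(N')$. Summation over $\nu$ then proves \eqref{eq:goal}. We may assume $\varepsilon_{s,2}(N')<1$.

Suppose that $T\le N'$. Split $S$ into at most $2^{d-1}T$ lines, according to $i'$. Each line has a selector made of grid neurons:
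\[
Y_0=1,\qquad Y_1=\sum_{i_1:\,(i_1,i')\in S}\zeta(y_1-i_1),\qquad Y_j=\zeta(y_j-i_j)\quad(j\ge2).
\]
Apply Proposition \ref{prop:local} with $\ell=1$, $\rho=\max\{1,N'/K_1\}$ and $k=N'/T$, using the same $H$ for all lines. Apart from grid neurons, each layer has at most $CN'$ neurons; if $\rho=1$, this uses part (iii). The errors of different lines have disjoint supports and size at most $C(n/N'^2)^{2-s}$.

Suppose that $T>N'$. Then $\varepsilon_{s,2}(N')<1$ forces $s=0$, $\lambda n<N'^2$ and $K_1<N'$. Take the functions $\gamma_b$ of Proposition \ref{prop:gates}. Take $h$ from Proposition \ref{prop:local}(i), with $\ell=1$ and $\rho=N'/K_1\ge N'^2/n$. With $M=\sup_{B^*}|h|$, put
\[
\phi=\sum_b\big[\sigma(h+M\gamma_b)-\sigma(M\gamma_b)\big].
\]
The $b$th bracket always lies between $0$ and $h$. It equals $h$ on $Q_i$ for $i\in S_b$, and it vanishes outside the corresponding cubes $Q_i^+$. On $Q_i^+\setminus Q_i$ we have $\Psi=0$, and so $|h|\le C\rho^{-2}$. Hence $|\Psi_S-\phi|\le C\rho^{-2}\le C(n/N'^2)^2$.
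\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Lemma \ref{lem:digits} and Proposition \ref{prop:two}, $e_s(F_l;N_l,2)\le C\varepsilon_{s,2}(N_l)$. We use \eqref{eq:master} and \eqref{eq:levels} with $r=2$ and $p=q=\infty$.

For $s=0$, take $N_l=cN(\log N)^{-d}$ if $n\le N^2$, and $N_l=0$ otherwise. There are at most $C(\log N)^d$ retained levels. Each contributes at most
\[
C\lambda^2N_l^{-4}\le CN^{-4}(\log N)^{4d+1/2}.
\]
The other levels contribute at most $CN^{-4}(\log N)^{d-1}$.

For $s=1$, take $N_l=cNT^{-1/(4d)}/\log N$ if $K_1\le N^2$, and $N_l=0$ otherwise. Since $K_1\ge T^{1/d}$, a retained level contributes at most
\[
Cn^{-2}K_1\max\{n,T^2\}N_l^{-2}=C\max\{T^{-1},K_1^{-1}\}N_l^{-2}\le CT^{-1/(2d)}N^{-2}(\log N)^2 .
\]
These terms sum to at most $CN^{-2}(\log N)^3$. The other levels contribute at most $C\sum_{K_1>N^2}K_1^{-1}T^{-2}\le CN^{-2}$.
\end{proof}

\section{Optimal Rates for Korobov Functions at Every Fixed Depth}\label{sec:all}

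We now extend the analysis to all depths and all orders of mixed smoothness.

\begin{theorem}\label{thm:all}
Let $r\ge2$, $L\ge1$, $s\in\{0,1\}$ and $1\le p\le q\le\infty$, with $q\ge2$ if $L=1$. For $N\ge2$,
\[
E^{s,p}_{r,q}(N,L)\le CN^{-\min\{(2-s)L,\ 2(r-s)\}}(\log N)^{C}.
\]
The logarithmic factor can be omitted in each of the following cases:
\begin{enumerate}
\item[(a)] $r\ge3$ and $(2-s)L<2(r-s)$;
\item[(b)] $s=1$, $q=\infty$ and $L>2r-2$.
\end{enumerate}
\end{theorem}

The one further ingredient is that two layers can compute a selector for an arbitrary set of cells.

\begin{proposition}\label{prop:deep}
Estimate \eqref{eq:goal} holds for $L\ge3$ and $s=0,1$.
\end{proposition}

\begin{proof}
By \eqref{eq:bumps}, with widths $N\nu^{-2}$, it is enough to treat $\Psi_S$ for one bump and $S\subset\II$. We may assume $\lambda n\le N^2$. We construct a selector for $S$ of depth two and width $CN$. For $j\ge1$ take $Y_j=\sum_{k=0}^{2K_j-1}\zeta(y_j-k)$, which lies in $\NN(CN,2)$ by Lemma \ref{lem:cpl}. We need $Y_0$ to equal $\mathbf 1_S(i)$ on $Q_i$ for every $i\in\II$.

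If $T>N$, take $Y_0=\sum_b[\sigma(\gamma_b)-\sigma(\gamma_b-1)]$, with $\gamma_b$ from Proposition \ref{prop:gates}.

If $T\le N$, choose for each $i'$ a CPL function of $y_1$, with knots in $\eta\Z$, that equals $\mathbf 1_S(i_1,i')$ on $|y_1-i_1|\le3\eta$. Rescale and apply Lemma \ref{lem:cpl} with $m=\lceil K_1/N\rceil$. Each of these functions then uses at most $6m$ second-layer neurons, over a common first layer of width $CN$. From the input of each such neuron subtract a large multiple of the one-layer function $\sum_{j\ge2}\sigma(|y_j-i_j|-3\eta)$. This leaves the neuron unchanged on the cells of its own line and switches it off on all other cells. The sum over $i'$ is $Y_0$. Its width is at most $C(N+Tm)\le CN$.

Now apply Proposition \ref{prop:local} with $\ell=2$, $\rho=N^2/K_1$ and $k=N$. The resulting network lies in $\NN(CN,L)$. Its error is supported in $\bigcup_{i\in S}Q_i$ and has $W^{s,\infty}$ norm at most $C(K_1N^{-L})^{2-s}\le C\varepsilon_{s,L}(N)$.
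\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The case $L=1$ is Theorem \ref{thm:one}. Let $L\ge2$ and $\mu=(2-s)L$. By Lemma \ref{lem:digits} and Propositions \ref{prop:two} and \ref{prop:deep}, the term of level $l$ in \eqref{eq:master} is at most
\[
C(\log n)^Cn^{s-r}(n/N_l^2)^{\mu/2}.
\]
For $(s,L)=(1,2)$ we have used $K_1\max\{n,T^2\}\le n^2$. The same term is also at most $Cn^{s-r}$.

If $\mu<2(r-s)$, take $N_l=cNn^{-\epsilon}$ with $0<\mu\epsilon<r-s-\mu/2$. The sum is at most $CN^{-\mu}$, which proves (a). If $\mu\ge2(r-s)$, take $N_l=cN(\log N)^{-d}$ for $n\le N^2$, and $N_l=0$ otherwise. By \eqref{eq:levels}, the sum is at most $CN^{-2(r-s)}(\log N)^C$.

For (b), fix $\epsilon>0$ with $3\epsilon(r-1)<1$ and $(1-2\epsilon)L/2>r-1$. Put $u=K_1T^{1+3\epsilon}/N^2$. Take $N_l=cN(u/T)^\epsilon$ if $u\le1$, and $N_l=0$ otherwise. These widths sum to at most $N/2$, and $\lambda n/N_l^2\le Cu^{1-2\epsilon}$ on the retained levels. Since $q=\infty$ and $L\ge3$, the term of level $l$ is at most
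\[
CN^{-2(r-1)}\,T^{-1+3\epsilon(r-1)}\,u^{1-r}\min\{1,u^{(1-2\epsilon)L/2}\}.
\]
Summing first over the dyadic values of $K_1$, and then over the other sides, gives $CN^{-2(r-1)}$.
\end{proof}

The next theorem shows that all the exponents above are optimal. Its proof uses two known methods: counting linear pieces \cite{Telgarsky,Yarotsky}, and the Vapnik--Chervonenkis (VC) dimension \cite{Yarotsky,Siegel,YL}.

\begin{theorem}\label{thm:lower}
For $r\ge2$, $L\ge1$, $s\in\{0,1\}$, $1\le p,q\le\infty$ and $N\ge2$,
\[
E^{s,p}_{r,q}(N,L)\ge c\max\big\{N^{-(2-s)L},\ (N^2\log N)^{-(r-s)}\big\}.
\]
\end{theorem}

We need the following bound.

\begin{lemma}[\cite{BHLM}]\label{lem:vc}
The signs of the ReLU networks of a fixed architecture, with $P\ge2$ parameters and $L$ hidden layers, form a class of VC-dimension $O(PL\log P)$. In particular, for fixed $d$ and $L$, the VC-dimension of $\NN(2N,L)$ is at most $CN^2\log N$.
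\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to take $p=1$ and $q=\infty$. Let $f$ be smooth and supported in the interior of $\Omega$, with $\|f\|_{r,\infty}\le1$ and $f=cx_1^2$ on $[\frac14,\frac34]^d$. On a line parallel to the $x_1$-axis, a network in $\NN(N,L)$ has at most $(N+1)^L$ linear pieces. On a piece of length $h$ inside the smaller cube, $\int|\partial_1^s(f-\phi)|\,dx_1\ge ch^{3-s}$. Convexity and Fubini's theorem give the first bound.

For the second bound, let $\beta\in C_c^\infty(0,1)$ satisfy $\beta(t)=t$ on $[\frac14,\frac34]$. Let $\chi\in C_c^\infty((0,1)^{d-1})$ equal $1$ on $[\frac14,\frac34]^{d-1}$. For $\epsilon\in\{\pm1\}^M$ and a small $c_0>0$, the function
\[
f_\epsilon(x)=c_0M^{-r}\chi(x')\sum_{i=0}^{M-1}\epsilon_i\beta(Mx_1-i)
\]
has $\|f_\epsilon\|_{r,\infty}\le1$. For $(t,x')\in[\frac14,\frac34]^d$, put $x^{(i)}=((i+t)/M,x')$. Then $\epsilon_i\partial_1^sf_\epsilon(x^{(i)})\ge c_0M^{s-r}/4$.

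Suppose that every $f_\epsilon$ has an approximant $\phi_\epsilon\in\NN(N,L)$ with error at most $c_1M^{s-r}$, where $c_1$ is small. On average over $\epsilon$ and $(t,x')$, the sign of $\partial_1^s\phi_\epsilon(x^{(i)})$ then differs from $\epsilon_i$ for at most $M/16$ indices. Fix $(t,x')$ for which this holds on average over $\epsilon$, and such that all $\phi_\epsilon$ are affine near all $x^{(i)}$.

At least half of the vectors $\epsilon$ have at most $M/8$ wrong signs. A Hamming ball of radius $M/8$ has at most $2^{0.55M}$ points. So at least $2^{0.45M-1}$ sign patterns occur. They are all realized by $\NN(2N,L)$: if $s=1$, use $\phi_\epsilon(x_1+\delta,x')-\phi_\epsilon(x)$ with a small $\delta>0$. By Lemma \ref{lem:vc} and the Sauer--Shelah lemma, this is impossible when $M$ is a large constant multiple of $N^2\log N$.
\end{proof}

Theorems \ref{thm:all} and \ref{thm:lower} prove \eqref{eq:law}, and they identify the critical depths.

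\begin{corollary}
Let $1\le p\le q\le\infty$. In every dimension $d\ge2$, networks of fixed depth $L$ approximate the unit ball of $X^{r,q}$ at the rate $N^{-2r}$ in $L_p$, up to logarithms, if and only if $L\ge r$. They attain the rate $N^{-2(r-1)}$ in $W^{1,p}$, up to logarithms, if and only if $L\ge2r-2$.
\end{corollary}

\section{Conclusion}

We have determined the approximation exponent of Korobov classes at every fixed depth, in $L_p$ and in $W^{1,p}$. Each hidden layer adds two to the exponent for function values and one to the exponent for gradients, until the super-convergence rate is reached. For $X^{2,\infty}$ this happens at two hidden layers, whatever the dimension.

Several questions are left open. We do not claim that the logarithmic factors are sharp. In $L_p$, the power $5d+\frac12$ at depth two is smaller than the power in \cite{YL}, but larger than the power $5d-5$ that \cite{YF} obtains at large depth. In $H^1$, the error at depth two lies between $cN^{-2}$ and $CN^{-2}(\log N)^3$, and we do not know whether a logarithm is necessary. One hidden layer with $q<2$, and the range $p>q$, are not treated. Finally, we have not tracked the size of the weights or the dependence of the constants on $d$.

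\end{document}
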